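# Collapse of Gaussians with Flexible Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-kernel regularization scheme chooses the variance of a Gaussian kernel by minimizing the regularized empirical error. The minimum need not be attained, because the variance can collapse to zero. We ask how often this happens. A minimizer was known to exist for the least square loss when the two closest inputs have labels of the same sign. We extend this criterion to every convex loss and show that collapse is exponentially unlikely when the labels carry a signal. Without a signal, the probability of collapse decays like a power of the sample size. We determine this power: it is an explicit multiple of the persistence exponent of the heat equation started from white noise. For $m$ inputs in the plane and regularization parameter $\lambda=m^{-a}$ with $0\le a<1$, the probability is $(m\lambda)^{-3/8+o(1)}$ for the least square and logistic losses. For the hinge loss with $a\le 1/2$ it is $m^{-3/8+o(1)}$.

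**Keywords:** Gaussian kernel, flexible variances, regularization scheme, existence of minimizers, persistence exponent, quadratic form

## 1. Introduction

Consider a compact set $X\subset\mathbb R^n$, a set $Y\subseteq\mathbb R$, and independent samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from a distribution $\rho$ on $X\times Y$ with marginal $\rho_X$. A loss $V:Y\times\mathbb R\to\mathbb R_+$, convex in its second variable, defines the error $\mathcal E(f)=\int V(y,f(x))\,d\rho$ and its empirical version $\mathcal E_{\mathbf z}(f)$. Let $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ be the reproducing kernel Hilbert space of
$$K_\sigma(x,x')=\exp\{-|x-x'|^2/\sigma^2\}.$$
Given $0<b<\infty$ and $\lambda>0$, the multi-kernel regularization scheme solves
$$\min_{0<\sigma\le b}e(\sigma),\qquad e(\sigma)=\min_{f\in\mathcal H_\sigma}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_\sigma^2\big\}.\tag{1}$$

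Ying and Zhou (2007) showed that uniform convergence holds for this scheme with no lower bound on $\sigma$. The index set is then not compact, and the outer minimum may fail to exist. Their Proposition 25 proves existence for the least square loss when the closest pair of inputs is unique and has labels of the same sign. They left other losses and data open.

If the labels are independent fair signs, their condition holds with probability only $1/2$. We ask how often (1) really has no solution.

### 1.1 Collapse for General Losses

**Definition 1** *The scheme (1) collapses on $\mathbf z$ if its outer minimum is not attained.*

Write $\Lambda=m\lambda$, and let $t_i$ be the unique minimizer of $V(y_i,t)+\Lambda t^2$ over $t\in\mathbb R$. For the least square, logistic and hinge losses, $t_i$ has the sign of $y_i$. Our first result requires no smoothness of the loss.

**Theorem 2** *Let $m\ge2$ and let the inputs be distinct.*

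*(a) If the sum of $t_it_j$ over the pairs at minimal distance is positive, then (1) has a solution.*

*(b) If $\sum_{i<j}t_it_jK_\sigma(x_i,x_j)<0$ for all $\sigma\in(0,b]$, then (1) collapses.*

Part (b) applies, for instance, to two points with opposite labels, so existence cannot hold for all data. Any fixed signal makes such failures very rare.

**Theorem 3** *Suppose that $\rho_X$ has no atoms, $V(y,0)$ is bounded, and $V(y,\cdot)$ is Lipschitz on a fixed neighborhood of $0$, uniformly in $y$. If $\mathcal E(f)<\mathcal E(0)$ for some bounded measurable $f$, then there are $c,C>0$ such that (1) collapses with probability at most $e^{-cm}$ whenever $C/m\le\lambda\le1$.*

### 1.2 Probability of Collapse without a Signal

Our main result concerns the remaining case, in which the zero function is optimal. The answer depends on the shape of the loss near zero. Primes on $V$ denote derivatives in the second variable.

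**Definition 4** *Suppose that $V(y,0)$ and $\xi(y):=-V'(y,0)$ are bounded on $Y$. The loss is* curved *if, for some $c_0>0$,*
$$c_0\le V''(y,t)\le1/c_0\qquad(y\in Y,\ |t|\le c_0).$$
*It is* flat *if, for some $c_0>0$,*
$$V(y,t)=V(y,0)-\xi(y)t,\quad|\xi(y)|\ge c_0\qquad(y\in Y,\ |t|\le c_0).$$

The least square loss with bounded labels is curved, as are the logistic and squared hinge losses. The hinge loss is flat. For curved and flat losses, the signal condition of Theorem 3 holds unless $\mathbb E(\xi|x)=0$ almost everywhere.

Let $\Gamma$ be a centered stationary Gaussian process on $\mathbb R$ with correlation function $(\cosh(s/2))^{-n/2}$. Its *persistence exponent*
$$\theta_n=-\lim_{T\to\infty}\frac1T\log\Pr\{\Gamma\le0\text{ on }[0,T]\}\tag{2}$$
exists and lies in $(0,\infty)$ (Dembo and Mukherjee, 2015). Up to normalization, $\Gamma$ is the solution of the heat equation in $\mathbb R^n$ started from white noise, observed at one point in logarithmic time.

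**Theorem 5** *Let $X=[0,1]^n$, let $\rho_X$ have a Lipschitz density $p$, and let $V$ be curved or flat. Assume that $\mathbb E(\xi|x)=0$ and that $\tau^2(x):=\mathbb E(\xi^2|x)$ is positive and Lipschitz on $X$. If $\lambda=m^{-a}$ with $0\le a<1$, then*
$$\Pr\{\text{(1) collapses}\}=m^{-2\gamma_*\theta_n/n+o(1)},\qquad
\gamma_*=\begin{cases}2-2a,&V\text{ curved},\\ \min\{2,\,3-2a\},&V\text{ flat}.\end{cases}$$

The exponent does not depend on $b$, the input density, or the law of the noise.

Section 2 makes the exponent explicit in the plane and discusses earlier work. Section 3 proves Theorems 2 and 3. Sections 4 and 5 estimate the probability that a sum over pairs of samples keeps its sign for all variances. Section 6 deduces Theorem 5.

## 2. Exact Exponents in the Plane: Two Examples

The value $\theta_2=3/16$ was derived by Poplavskyi and Schehr (2018) and proved by FitzGerald et al. (2022). It gives the following cases of Theorem 5. In both, $\rho_X$ has a Lipschitz density on $[0,1]^2$ and $\lambda=m^{-a}$ with $0\le a<1$.

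**Example 1** *Let $V(y,t)=(y-t)^2$. Suppose that $y$ is bounded, $\mathbb E(y|x)=0$, and $\mathbb E(y^2|x)$ is positive and Lipschitz. Then*
$$\Pr\{\text{(1) collapses}\}=(m\lambda)^{-3/8+o(1)}.$$

**Example 2** *Let $V(y,t)=(1-yt)_+$, and let the labels be fair signs independent of the inputs. Then*
$$\Pr\{\text{(1) collapses}\}=\begin{cases}m^{-3/8+o(1)},&a\le1/2,\\ m^{-3(3-2a)/16+o(1)},&a\ge1/2.\end{cases}$$

In other dimensions we know only numerical values, such as $\theta_1\approx0.12$ and $\theta_3\approx0.24$ (Majumdar et al., 1996).

The mechanism is as follows. At width $\sigma$, about $m^2\sigma^n$ pairs of inputs interact. As a function of $\log\sigma^2$, their normalized contribution resembles $\Gamma$. Collapse requires this contribution to stay negative from the scale of a single pair up to the scale of $m^{\gamma_*}$ pairs. At larger scales the nonlinearity of the loss keeps $e(\sigma)$ above its limit at zero.

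For compact index sets, existence was proved by Wu et al. (2007). The closest-pair expansion behind Theorem 2(a) is the idea of Ying and Zhou (2007). For the least square loss with a learned linear transformation, Li and Ruan (2025) study the limit of the objective as the transformation diverges. For finitely supported inputs they find its first correction and exhibit local minimizers at infinity. Karvonen and Oates (2023) identify data for which the maximum likelihood length scale of a Gaussian process is infinite. We know of no earlier decay rate for the probability of collapse.

Persistence exponents also govern random polynomials without real zeros (Dembo et al., 2002; Dembo and Mukherjee, 2015). From these works we take the plan of treating a stationary middle range and two end ranges separately. Their coefficients are independent, whereas ours are $\binom m2$ products formed from only $m$ labels. To handle this dependence we combine Lindeberg replacement (Chatterjee, 2006; Mossel et al., 2010) with Gaussian interpolation (Nourdin and Peccati, 2012). Our test function dominates its own derivatives, so both methods give relative errors.

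## 3. Reducing Collapse to a Sign Condition

Assume that the inputs are distinct. Let $\mathbf K=\mathbf K_\sigma$ be their Gram matrix, and put $E=\mathbf K-I$, $\mathbf t=(t_i)$ and $v=2\Lambda\mathbf t$. Since $-v_i$ is a subgradient of $V(y_i,\cdot)$ at $t_i$,
$$R_i(u):=V(y_i,t_i+u)-V(y_i,t_i)+v_iu\ge0.$$

**Lemma 6** *(a) The function $e$ extends continuously to $[0,b]$, with $me(0)=\sum_i\{V(y_i,t_i)+\Lambda t_i^2\}$. Hence (1) collapses if and only if $e(\sigma)>e(0)$ for all $\sigma\in(0,b]$.*

*(b) If $0<\sigma'\le\sigma$, then $e(\sigma')\le(\sigma/\sigma')^ne(\sigma)$.*

*(c) We have*
$$m\big(e(\sigma)-e(0)\big)=-\frac{v^TEv}{4\Lambda}+\Delta(\sigma),\tag{3}$$
*where*
$$\Delta(\sigma)=\min_{h\in\mathcal H_\sigma}\Big\{\Lambda\|h\|_\sigma^2+\sum_iR_i\big((E\mathbf t)_i-h(x_i)\big)\Big\}\ge0.$$

**Proof** By minimal norm interpolation,
$$me(\sigma)=\min_{u\in\mathbb R^m}\Big\{\sum_iV(y_i,u_i)+\Lambda u^T\mathbf K^{-1}u\Big\}.$$
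As $V\ge0$, a bound $\mathbf K\preceq C\mathbf K'$ with $C\ge1$ implies that the minimum for $\mathbf K'$ is at most $C$ times that for $\mathbf K$. The minimum is therefore continuous on positive definite matrices, and (a) follows from $\mathbf K_\sigma\to I$ as $\sigma\to0$. Comparing Fourier transforms gives $\mathbf K_\sigma\preceq(\sigma/\sigma')^n\mathbf K_{\sigma'}$, which proves (b).

For (c), let $f_0=\sum_it_iK_\sigma(x_i,\cdot)$. Completing the square gives
$$\sum_iV(y_i,f(x_i))+\Lambda\|f\|_\sigma^2=me(0)-\Lambda\mathbf t^TE\mathbf t+\Lambda\|f-f_0\|_\sigma^2+\sum_iR_i(f(x_i)-t_i).$$
Now substitute $f=f_0-h$. ■

**Proof of Theorem 2.** Part (b) follows from $\Delta\ge0$. For (a), let $r$ be the minimal distance between inputs. Choosing $h$ to interpolate $E\mathbf t$ gives
$$\Delta(\sigma)\le\Lambda(E\mathbf t)^T\mathbf K^{-1}E\mathbf t=O(e^{-2r^2/\sigma^2})\qquad(\sigma\to0).$$
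By assumption, $v^TEv=(c+o(1))e^{-r^2/\sigma^2}$ with $c>0$. So $e(\sigma)<e(0)$ for small $\sigma$. ■

**Proof of Theorem 3.** By convexity we may shrink $f$ until its values lie well inside the neighborhood where the loss is Lipschitz. Lusin's theorem and the density of $\mathcal H_b$ in $C(X)$ (Steinwart, 2001) then allow us to take $f\in\mathcal H_b$. Shrinking once more gives $\mathcal E(f)+\|f\|_b^2\le\mathcal E(0)-2\epsilon$ for some $\epsilon>0$. By Hoeffding's inequality, $e(b)\le\mathcal E_{\mathbf z}(0)-\epsilon$ with probability at least $1-e^{-cm}$.

Convexity also gives $V(y,t)\ge V(y,0)-C_0|t|$ for a constant $C_0$. Hence $e(0)\ge\mathcal E_{\mathbf z}(0)-C_0^2/(4\Lambda)$. If $\Lambda>C_0^2/(4\epsilon)$, then $e(b)<e(0)$ on the above event. ■

## 4. Sums over Pairs Behave like a Gaussian Process

From now on the assumptions of Theorem 5 are in force. Constants $c,C>0$ may depend on $n,b,\rho,V$, but not on $m$ or on the small parameters $\delta,\epsilon$. All estimates are for $m$ sufficiently large in terms of these parameters.

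A quantity is *negligible* if it is $O(m^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The operator and Frobenius norms of a matrix are $\|A\|$ and $\|A\|_F$.

Suppose that $w$ has independent centered coordinates, each standard Gaussian or bounded by $C$. The Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013) give, for $u\ge1$,
$$\Pr\{|\alpha^Tw|>u|\alpha|\}\le2e^{-cu^2},\qquad\Pr\{|w^TAw-\mathbb Ew^TAw|>u\|A\|_F\}\le2e^{-cu}.\tag{4}$$
We use them with $u=\log m$ and $u=\log^2m$, respectively.

### 4.1 Counting Pairs

Put $r_{ij}=|x_i-x_j|$ and $\tau_i=\tau(x_i)$, and write $\xi$ also for the vector $(\xi(y_i))$. With $\omega_n$ the volume of the unit ball, define
$$\nu(r)=\sum_{i<j:\ r_{ij}\le r}\tau_i^2\tau_j^2,\qquad N(r)=\tfrac12\omega_nm^2r^n\int_Xp^2\tau^4\,dx.$$
Define $\sigma_\gamma$ by $N(\sigma_\gamma)=m^\gamma$. We measure lengths of intervals of widths in the variable $s=\log\sigma^2$. Thus $[\sigma_{\gamma'},\sigma_\gamma]$ has length $\frac2n(\gamma-\gamma')\log m$.

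The next lemma is proved in Appendix A.

**Lemma 7** *Let $0<\delta\le1/40$. The following hold w.o.p.*

*(a) For every $r>0$, every ball of radius $r$ contains at most $C(mr^n+\log^2m)$ inputs.*

*(b) $|\nu(r)-N(r)|\le m^{-\delta/(5n)}N(r)$ for $\sigma_{\delta/2}\le r\le\sigma_{2-\delta}$.*

*(c) $\nu(r)\le CN(r)$ for $r\ge\sigma_{\delta/2}$, and $\nu(r)\ge cN(r)$ for $\sigma_{\delta/2}\le r\le b$.*

Call such inputs *regular*. In the rest of this section we condition on regular inputs, take $\sigma\in[\sigma_{\delta/2},b]$, and write $N=N(\sigma)$. Integrating (a) and (c) against $d(-e^{-r^2/\sigma^2})$ gives
$$\max_i\sum_j\mathbf K_{ij}\le d:=C\Big(\frac Nm+\log^2m\Big),\qquad cN\le\|E\|_F^2\le\sum_{i,j}E_{ij}\le CN.\tag{5}$$
In particular $\|E\|,\|\mathbf K\|\le d$, and
$$|E\zeta|^2\le CdN\|\zeta\|_\infty^2\qquad(\zeta\in\mathbb R^m).\tag{6}$$

For a set $P$ of pairs and $u\in\mathbb R^m$, define
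$$U_P(\sigma;u)=N(\sigma)^{-1/2}\sum_{\{i,j\}\in P}u_iu_jK_\sigma(x_i,x_j).$$
We omit $P$ when it contains all pairs, so that $U(\sigma;u)=u^TEu/(2\sqrt N)$.

**Lemma 8** *Fix $P$, and let $\zeta_i$ be a function of $y_i$ with $|\zeta_i|\le\mu\le1$. Then w.o.p., for all $\sigma\in[\sigma_{\delta/2},b]$,*
$$|\partial_sU_P(\sigma;\xi)|\le C\log^2m,\tag{7}$$
$$|U(\sigma;\xi+\zeta)-U(\sigma;\xi)|\le C\mu\sqrt d\log^2m+C\mu^2\sqrt N.\tag{8}$$

**Proof** First fix $\sigma$. The entries of $\partial_s(N^{-1/2}E)$ are at most $C(E_{ij}/N)^{1/2}$ in absolute value, so (4) and (5) give (7).

For (8), split $\zeta=\bar\zeta+\zeta'$ into its conditional mean and a centered part. We have $|\bar\zeta^TE\bar\zeta|\le C\mu^2N$. By (4) and (6), $|\bar\zeta^TE(\xi+\zeta')|\le C\mu\sqrt{dN}\log m$ w.o.p. Applying (4) to $\zeta'/\mu$ and $\xi\pm\zeta'/\mu$ bounds the remaining terms by $C\mu\sqrt N\log^2m$.

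The left sides of (7) and (8) are Lipschitz in $s$, with constants $Cm^2$ and $C\mu m^2$. A union bound over a grid of mesh $m^{-3}$ makes both estimates uniform. ■

### 4.2 Gaussian Approximation with Relative Error

Fix $\kappa>0$, and let $L=m^\kappa$ and $J\le m^{2\kappa}$. For thresholds $\ell\in\mathbb R^J$, define
$$F(z)=\prod_{j=1}^J\big(1+e^{L(z_j-\ell_j)}\big)^{-1}.$$
This function decreases in each coordinate. Every partial derivative of order $k\le3$ is bounded in absolute value by $L^kF$, and consequently $F(z+z')\le e^{L\|z'\|_1}F(z)$. For fixed $\epsilon>0$ we have, up to negligible errors,
$$\mathbf 1\{z\le\ell-\epsilon\}\le F(z)\le\mathbf 1\{z\le\ell+\epsilon\},\tag{9}$$
where vectors are compared coordinatewise. For nonnegative numbers, write $\alpha\approx\beta$ if each is at most twice the other plus a negligible term.

**Lemma 9** *Let $\eta=m^{-10\kappa}$. Let $A_j,B_j$, $j\le J$, be symmetric $m\times m$ matrices with zero diagonal and Frobenius norm at most $C$. Suppose that $\|A_j\|\le\eta$, each row of $B_j$ has Euclidean norm at most $\eta$, and $\operatorname{tr}(A_jB_l)=0$ for all $j,l$.*

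*Let $w$ have independent centered coordinates of variance one, bounded by $C$. Let $g$ be standard Gaussian in $\mathbb R^m$, and let $G$ be a centered Gaussian vector, independent of $g$, with*
$$|\mathbb EG_jG_l-\tfrac12\operatorname{tr}(A_jA_l)|\le\eta.$$
*Writing $q_A(u)=(\frac12u^TA_ju)_{j\le J}$, we have*
$$\mathbb EF(q_{A+B}(w))\approx\mathbb EF(q_{A+B}(g))\approx\mathbb EF(G+q_B(g)).$$

**Proof** Replace the coordinates of $w$ by those of $g$ one at a time. At step $i$, the argument of $F$ is $z+u\phi$, where $u$ is $w_i$ or $g_i$, and $z,\phi\in\mathbb R^J$ depend only on the other coordinates. Let $\varrho_{ij}\le2\eta$ be the norm of row $i$ of $A_j+B_j$. By (4), w.o.p.,
$$L\|\phi\|_1\le\beta_i:=L\log m\sum_j\varrho_{ij}\le2\eta LJ\log m=o(1).$$
On this event, Taylor's formula shows that for either choice of $u$,
$$\mathbb E_uF(z+u\phi)=F(z)+\tfrac12\phi^T\nabla^2F(z)\phi+O(\beta_i^3)F(z).$$
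The second term is $O(\beta_i^2)F(z)$, so the two conditional expectations have ratio $1+O(\beta_i^3)$. The Frobenius bounds give $\sum_i\beta_i^2\le C(LJ\log m)^2$. Hence
$$\sum_i\beta_i^3\le C\eta(LJ\log m)^3=o(1).$$
Multiplying the $m$ ratios and adding the negligible exceptional probabilities proves the first comparison.

For the second, put $\Psi(u)=\mathbb EF(\sqrt u\,q_A(g)+\sqrt{1-u}\,G+q_B(g))$ for $0\le u\le1$. Since $\operatorname{tr}A_j=0$, Gaussian integration by parts gives
$$\Psi'(u)=\frac12\sum_{j,l}\mathbb E\Big[\partial_j\partial_lF\cdot\Big(\tfrac12g^TA_jA_lg-\mathbb EG_jG_l+\frac{g^TA_jB_lg}{2\sqrt u}\Big)\Big].$$
Both $A_jA_l$ and $A_jB_l$ have Frobenius norm at most $C\eta$. By (4), the inner bracket is at most $C\eta u^{-1/2}\log^2m$ in absolute value w.o.p. Its tail contributes $u^{-1/2}$ times a negligible amount. Therefore
$$|\Psi'(u)|\le u^{-1/2}\big(C\eta(LJ\log m)^2\Psi(u)+\text{negligible}\big).$$
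As $\eta(LJ\log m)^2\to0$, Gronwall's inequality gives $\Psi(0)\approx\Psi(1)$. ■

To apply the lemma, put $r_0=\sigma_\delta$ and $r_1=\sigma_{2-\delta}$. Call a pair *near* if $r_{ij}\le r_0$, *middle* if $r_0<r_{ij}\le r_1$, and *far* otherwise. With $W$ a standard Brownian motion, define
$$\Gamma(\sigma)=\frac1{\sqrt{N(\sigma)}}\int_0^\infty e^{-r^2/\sigma^2}dW(N(r)),\qquad G(\sigma)=\frac1{\sqrt{N(\sigma)}}\int_{r_0}^{r_1}e^{-r^2/\sigma^2}dW(N(r)).$$
The covariance of $\Gamma$ is a constant multiple of $(\sigma/\sigma'+\sigma'/\sigma)^{-n/2}$. In the variable $s$, it is therefore the process in (2). The omitted parts of the integral satisfy
$$\mathbb E(\Gamma(\sigma)-G(\sigma))^2\le2m^{-2\delta}\qquad(\sigma_{3\delta}\le\sigma\le\sigma_{2-2\delta}).\tag{10}$$

**Lemma 10** *Let $\kappa=\delta/(60n)$, and index the coordinates of $F$ by at most $m^{2\kappa}$ widths in $[\sigma_{\delta/2},b]$. Let $D$ be a set of pairs with $\mathbb EU_D(\sigma;\xi)^2\le m^{-1/5}$ at these widths. Let $P_1$ and $P_2$ be the middle and far pairs outside $D$, and put $P=P_1\cup P_2$. Then, with $\tau g=(\tau_ig_i)$ and $g$ independent of $G$,*
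$$\mathbb EF(U_P(\cdot\,;\xi))\approx\mathbb EF(U_P(\cdot\,;\tau g))\approx\mathbb EF\big(G+U_{P_2}(\cdot\,;\tau g)\big).$$

**Proof** Apply Lemma 9 with $w_i=\xi_i/\tau_i$. At width $\sigma$, let $A$ and $B$ have entries $\tau_i\tau_j\mathbf K_{ij}/\sqrt N$ on $P_1$ and $P_2$, respectively, and zero elsewhere. Their supports are disjoint, and (5) bounds their Frobenius norms. Row sums and Lemma 7(a) give
$$\|A\|\le\frac{C(m\min\{\sigma,r_1\}^n+\log^2m)}{\sqrt N}\le Cm^{-\delta/4}\log^2m.$$
The rows of $B$ have norm at most $C\sqrt{d/N}\le Cm^{-\delta/4}\log m$.

For two widths $\sigma,\sigma'$, put $\bar\sigma^{-2}=\sigma^{-2}+\sigma'^{-2}$. Integration by parts and Lemma 7(b) give
$$\Big|\int_{(r_0,r_1]}e^{-r^2/\bar\sigma^2}d(\nu-N)(r)\Big|\le Cm^{-\delta/(5n)}N(\bar\sigma)\le Cm^{-\delta/(5n)}\sqrt{N(\sigma)N(\sigma')}.$$
Deleting $D$ changes each normalized covariance by at most $m^{-1/5}$, by the Schwarz inequality. All the hypotheses thus hold with $\eta=m^{-\delta/(6n)}$. ■

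## 5. Persistence of Sums over Pairs

Put $\vartheta=2\theta_n/n$. This section proves the following estimate, in which probabilities are over both inputs and labels.

**Proposition 11** *Fix $\gamma>0$. Let $v=\xi+\zeta$, where $\zeta_i$ is a function of $y_i$ and $|\zeta_i|\le m^{-\gamma/3}$.*

*(a) If $0<\gamma'<\gamma<2$ and $\epsilon_m\to0$, then*
$$\Pr\{U(\sigma;v)\le\epsilon_m\text{ for all }\sigma\in[\sigma_{\gamma'},\sigma_\gamma]\}\le m^{-(\gamma-\gamma')\vartheta+o(1)}.$$

*(b) We have*
$$\Pr\{U(\sigma;v)<0\text{ for all }0<\sigma\le\min\{b,\sigma_\gamma\}\}\ge m^{-\min\{\gamma,2\}\vartheta-o(1)}.$$

For $\sigma_{\delta/2}\le\sigma\le\min\{b,\sigma_\gamma\}$ we have $N\le m^\gamma$ and $d\le Cm^{\gamma/2}$. By (8), w.o.p.,
$$U(\sigma;v)-U(\sigma;\xi)=o(1)\quad\text{uniformly on this range}.\tag{11}$$
We also need two standard facts, proved in Appendix A.

**Lemma 12** *(a) For fixed $|\ell|\le1$, the probability that $\Gamma\le\ell$ on an interval of length $T$ is $\exp\{-(\theta_n+O(|\ell|)+o(1))T\}$ as $T\to\infty$.*

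*(b) Let $S_k$ be the partial sums of independent centered variables, bounded by $C$ and with variances at least $c$. There are $c',C'>0$, depending only on $c,C$, such that*
$$\Pr\{S_k\le-c'\sqrt k\text{ for }1\le k\le k_0\}\ge(2k_0)^{-C'}.$$

### 5.1 Upper Bound

**Proof of Proposition 11(a).** Choose $\delta\le1/40$ with $3\delta<\gamma'$ and $\gamma<2-2\delta$, and condition on regular inputs. On $[\sigma_{\gamma'},\sigma_\gamma]$, the near pairs contribute $O(m^{\delta-\gamma'/2})$ to $U(\sigma;\xi)$. The far pairs contribute $O(m^2\exp\{-m^{2\delta/n}\})$. Both quantities tend to zero.

Fix $\epsilon>0$ and a grid of mesh $m^{-\kappa}$ in this interval. By (11), the event in (a) implies that the middle pairs contribute at most $\epsilon$ on the grid, outside a negligible event. Apply Lemma 10 with $D=\emptyset$ and thresholds $2\epsilon$. The far pairs contribute $o(1)$ w.o.p. for Gaussian labels as well. By (9), the probability in (a) is at most
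$$4\Pr\{G\le3\epsilon\text{ on the grid}\}+\text{negligible}.$$

By (10), $\Gamma-G=o(1)$ on the grid w.o.p. The process $\partial_s\Gamma$ is smooth, stationary and Gaussian, so its supremum on a unit interval has Gaussian tails. Hence $|\partial_s\Gamma|\le\log m$ on our interval w.o.p. The probability is thus at most
$$4\Pr\{\Gamma\le4\epsilon\text{ on }[\sigma_{\gamma'},\sigma_\gamma]\}+\text{negligible}.$$
Apply Lemma 12(a) and let $\epsilon\to0$. ■

### 5.2 Lower Bound

Here we must also control the smallest and largest widths, where $U$ is not close to Gaussian. We use two correlation inequalities.

- If a Gaussian vector has nonnegative covariances, then any two bounded coordinatewise nonincreasing functions of it are nonnegatively correlated (Pitt, 1982).
- Under a centered Gaussian measure, the probability of a finite intersection of closed symmetric convex sets is at least the product of their probabilities (Royen, 2014).

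We also use an elementary estimate. Let $Q$ be a centered $C^1$ process with $\mathbb EQ^2\ge c$, $\mathbb EQ^4\le C$ and $\mathbb E(\partial_sQ)^2\le C$. There is then a constant $c_2>0$ such that, on every interval $I$ shorter than a suitable constant,
$$\Pr\{Q\le-c_2\text{ on }I\}\ge c_2.\tag{12}$$
Indeed, at an endpoint $\mathbb EQ_-=\frac12\mathbb E|Q|$ is bounded below by Hölder's inequality. The Paley–Zygmund inequality then gives $\Pr\{Q\le-2c_2\}\ge2c_2$ there. The expected oscillation on $I$ is at most $C|I|$, so Markov's inequality gives (12).

**Proof of Proposition 11(b).** Take $\delta<\min\{\gamma/3,1/40\}$. The expected number of triples in which two inputs lie within $\sigma_{1/3}$ of the third is $O(m^3\sigma_{1/3}^{2n})=O(m^{-1/3})$. So with probability at least $1/2$, the inputs are regular and the pairs at distance at most $\sigma_{1/3}$ are disjoint. Condition on such inputs.

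*Step 1: the near pairs.* There are at most $Cm^\delta$ near pairs, and they are disjoint. Order them by distance, and let $S_k$ be the partial sums of their products $\xi_i\xi_j$. By Lemma 12(b), the event $\Omega$ that $S_k\le-c\sqrt k$ for all these $k$ has probability at least $m^{-C\delta}$.

On $\Omega$, summation by parts gives, for every $r\le r_0$ and $\sigma>0$,
$$\sum_{\text{near}}\xi_i\xi_jK_\sigma(x_i,x_j)\le-c\sqrt{\nu(r)}\,e^{-r^2/\sigma^2}.\tag{13}$$
Replacing $\xi$ by $v$ changes $S_k$ by $O(km^{-\gamma/3})=o(\sqrt k)$, so (13) also holds for $v$.

For $\sigma\le\sigma_{\delta/2}$, take $r=\sigma_{\delta/2}$. The other pairs contribute at most $Cm^2e^{-r_0^2/\sigma^2}$, and $(r_0^2-r^2)/\sigma^2\ge m^{\delta/n}-1$. Thus on $\Omega$,
$$U(\sigma;v)<0\qquad(0<\sigma\le\sigma_{\delta/2}).\tag{14}$$
For larger $\sigma$, take $r=\min\{\sigma,r_0\}$. On $\Omega$ we obtain, with a constant $c_1>0$,
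$$U_{\text{near}}(\sigma;\xi)\le-\ell_0(\sigma),\qquad\ell_0(\sigma):=c_1\mathbf 1\{\sigma\le r_0\}.\tag{15}$$

*Step 2: separating their labels.* Let $D$ consist of the pairs that are not near but share an input with a near pair. These have distance greater than $\sigma_{1/3}$, so $\mathbb EU_D(\sigma;\xi)^2$ is negligible for $\sigma_{\delta/2}\le\sigma\le\sigma_{1/4}$. For $\sigma_{1/4}\le\sigma\le b$ it is at most $Cm^\delta d/N\le m^{-1/5}$. By (4) and (7), $U_D(\sigma;\xi)=o(1)$ uniformly on $[\sigma_{\delta/2},b]$ w.o.p.

Define $P$ and $P_2$ as in Lemma 10. Then $U_P(\cdot\,;\xi)$ is independent of $\Omega$. Put $\gamma_0=\min\{\gamma,2-2\delta\}$ and
$$I_0=[\sigma_{\delta/2},\sigma_{3\delta}],\qquad I_1=(\sigma_{3\delta},\sigma_{\gamma_0}],\qquad I_2=(\sigma_{2-2\delta},b].$$
These intervals cover $[\sigma_{\delta/2},\min\{b,\sigma_\gamma\}]$. In each, take a grid of mesh $m^{-\kappa}$ that includes the right endpoint.

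Suppose that $\Omega$ holds and that $U_P(\cdot\,;\xi)\le\ell_0-3\epsilon$ on the grid. Compare each width with the next grid point to its right, using (7), (15) and the monotonicity of $\ell_0$. Outside a negligible event, this gives $U(\sigma;\xi)\le-\epsilon$ on all three intervals. By (11) and (14), the event in (b) follows.

Let $F$ have thresholds $\ell_0-4\epsilon$, and put $H=U_{P_2}(\cdot\,;\tau g)$. By (9) and Lemma 10, the conditional probability of the event in (b) is at least
$$\tfrac14m^{-C\delta}\,\mathbb EF(G+H)-\text{negligible}.\tag{16}$$

*Step 3: separating the intervals.* Factor $F=F_0F_1F_2$ according to the three grids. On $I_0\cup I_1$ we have $|H|\le C|g|^2\exp\{-m^{2\delta/n}\}$, so deleting $H$ from $F_0F_1$ has a negligible effect. The process $G$ has nonnegative covariances and is independent of $H$. Pitt's inequality gives
$$\mathbb EF(G+H)\ge\mathbb EF_0(G)\;\mathbb EF_1(G)\;\mathbb EF_2(G+H)-\text{negligible}.\tag{17}$$

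For the middle factor, (9), (10) and Lemma 12(a) give
$$\mathbb EF_1(G)\ge\Pr\{\Gamma\le-6\epsilon\text{ on }I_1\}-\text{negligible}\ge m^{-\gamma_0\vartheta-C\epsilon-o(1)}.$$

For the first factor, cut $I_0$ into $O(\delta\log m)$ blocks, each shorter than a small constant, with a cut at $r_0$. We have $\mathbb EG^2\le C$ and $\mathbb E(\partial_sG)^2\le C$ throughout. To the right of $r_0$, the part $r\in[\sigma,2\sigma]$ of the integral gives $\mathbb EG(\sigma)^2\ge e^{-8}$, so (12) applies. On a block to the left of $r_0$, symmetry and the oscillation bound give $\Pr\{G\le c_1/2\text{ on the block}\}\ge1/4$. For small $\epsilon$, these block events imply $G\le\ell_0-5\epsilon$. Pitt's inequality now yields $\mathbb EF_0(G)\ge m^{-C\delta}$.

*Step 4: the largest widths.* For the last factor, use Lemma 10 in the reverse direction:
$$\mathbb EF_2(G+H)\ge\tfrac12\mathbb EF_2(U_P(\cdot\,;\tau g))-\text{negligible}.$$
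Define
$$Q(\sigma)=\frac{(\tau g)^T\mathbf K_\sigma(\tau g)-\sum_i\tau_i^2}{2\sqrt{N(\sigma)}}.$$
The difference $Q-U_P(\cdot\,;\tau g)$ is a centered quadratic form involving only the diagonal, the near pairs and $D$. On $I_2$, its matrix has squared Frobenius norm at most $C(m^{2\delta-1}+m^{-1/5})$. By (4), the difference is $o(1)$ on the grid w.o.p.

By (5) and the derivative bound in the proof of Lemma 8, $Q$ satisfies the hypotheses of (12) on $I_2$. Cut $I_2$ into $O(\delta\log m)$ short blocks. Since $\mathbf K_\sigma$ is positive semidefinite, each event $\{Q\le-c_2\text{ on the block}\}$ is a closed symmetric convex set in $g$. By Royen's inequality, their intersection has probability at least $m^{-C\delta}$. For $6\epsilon\le c_2$ it follows that $\mathbb EF_2(G+H)\ge m^{-C\delta}$.

Combining these bounds with (16) and (17), the probability in (b) is at least $m^{-\gamma_0\vartheta-C\delta-C\epsilon-o(1)}$. Since $C$ does not depend on $\delta$ or $\epsilon$, we may let both tend to zero. ■

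## 6. Collapse Rates for Curved and Flat Losses

We return to the vector $v=2\Lambda\mathbf t$ of Section 3. Monotonicity of subgradients gives $|t_i|\le|\xi_i|/(2\Lambda)$. Since $\Lambda=m^{1-a}\to\infty$, we have $v_i=-V'(y_i,t_i)$ and
$$v=\xi+\zeta,\qquad\|\zeta\|_\infty\le C/\Lambda,\tag{18}$$
with $\zeta=0$ for a flat loss.

It remains to show that widths beyond $\sigma_{\gamma_*}$ do not prevent collapse.

**Lemma 13** *Suppose that $\gamma_*<2$, and let $0<\delta<\min\{a/2,(1-a)/2,1/40\}$. Then w.o.p., $e(\sigma)>e(0)$ for all $\sigma\in[\sigma_{\gamma_*+\delta},b]$.*

**Proof** Condition on regular inputs. It suffices to prove that $e(\sigma)-e(0)\ge m^{-3}$ w.o.p. at each $\sigma$, with a uniform bound on the exceptional probability. As $e$ is bounded, Lemma 6(b) and a grid of mesh $m^{-4}$ then give the claim.

We use the inequality
$$\Lambda\|h\|_\sigma^2\ge\sum_i\alpha_ih(x_i)-\frac{\alpha^T\mathbf K\alpha}{4\Lambda}\qquad(\alpha\in\mathbb R^m).\tag{19}$$
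Also, if $R$ is convex, $R(0)=0$, and $R(u)\ge cu^2$ near zero, then
$$R(u)\ge\alpha u-C\alpha^2\quad\text{for all }u\in\mathbb R\text{ and all sufficiently small }|\alpha|.\tag{20}$$
Near zero this follows by completing the square. Elsewhere, convexity gives $R(u)\ge c|u|$.

*Case 1: $V$ is curved and $m^\delta\Lambda^2\le N\le m^{1+\delta}\Lambda$.* Here $N\le m^{2-\delta}$, and
$$\Lambda+d\le Cm^{-\delta/2}\sqrt N,\qquad\Lambda+d=o(\Lambda^2).\tag{21}$$
By (19) and (20), for small $\|\alpha\|_\infty$,
$$\Delta(\sigma)\ge\alpha^TE\mathbf t-\Big(C+\frac d{4\Lambda}\Big)|\alpha|^2.$$
We may take $\alpha=c'Ev/(\Lambda+d)$ with a small constant $c'$, because $\|Ev\|_\infty\le Cd$. Then (3) gives
$$4\Lambda m\big(e(\sigma)-e(0)\big)\ge\frac{c|Ev|^2}{\Lambda+d}-v^TEv.\tag{22}$$

The form $\xi^TE^2\xi$ has mean at least $cN$, and $\|E^2\|_F\le Cd\sqrt N$. By (4) and (21), $|E\xi|^2\ge cN$ w.o.p. By (6), (18) and (21), the same holds for $|Ev|^2$. Meanwhile, (4) and (8) give
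$$|v^TEv|\le C\sqrt N\log^2m+CN/\Lambda^2=o\Big(\frac N{\Lambda+d}\Big).$$
The right side of (22) therefore tends to infinity, which suffices.

*Case 2: $N\ge m^{1+\delta}\Lambda^k$, where $k=1$ for a curved loss and $k=2$ for a flat loss.* Now $d$ is comparable to $N/m$. Put
$$\beta=dm^{-\delta/4},\qquad u=(I+\mathbf K/\beta)^{-1}\xi,\qquad M=\mathbf K(I+\mathbf K/\beta)^{-2}.$$
We have $\xi-u=\mathbf K(\beta I+\mathbf K)^{-1}\xi$. Row $i$ of this matrix has squared norm at most $(\mathbf K^2)_{ii}/\beta^2\le d/\beta^2$. By (4), w.o.p.,
$$\|u-\xi\|_\infty\le\epsilon_m:=\sqrt d\,\beta^{-1}\log m=o(\Lambda^{-k/2}).$$

For a curved loss take $\alpha=u$, and apply (20) to $V(y_i,t)-V(y_i,0)+\xi_it$. For a flat loss take $\alpha=u/(1+\epsilon_m/c_0)$. Then $\alpha_i=\pi_i\xi_i$ with $1-2\epsilon_m/c_0\le\pi_i\le1$, and
$$V(y_i,t)\ge\pi_iV(y_i,t)\ge\pi_iV(y_i,0)-\alpha_it.$$
In both cases $\alpha^T\mathbf K\alpha\le\xi^TM\xi$, and $V(y_i,t)+\alpha_it\ge V(y_i,0)-o(1/\Lambda)$ uniformly in $i$ and $t$. By (19),
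$$me(\sigma)\ge\sum_iV(y_i,0)-\frac{\xi^TM\xi}{4\Lambda}-o(m/\Lambda).$$
Testing $t=\xi_i/(2\Lambda)$ in the minimization that defines $t_i$ gives
$$me(0)\le\sum_iV(y_i,0)-\frac{|\xi|^2}{4\Lambda}+\frac{Cm}{\Lambda^2}.$$
So it is enough to show that $\xi^T(I-M)\xi\ge cm$ w.o.p.

Since $\|\mathbf K\|\le d$ and $\beta\le d$, comparing eigenvalues gives $\mathbf K-M\succeq\mathbf K^2/(2d)$. The diagonal entries of $\mathbf K$ equal one, so
$$\mathbb E\,\xi^T(I-M)\xi=\sum_i\tau_i^2(\mathbf K-M)_{ii}\ge cN/d\ge cm.$$
Moreover, $\|M\|_F^2\le\|M\|\operatorname{tr}M\le\beta m\le Cm^{2-\delta/4}$. Inequality (4) finishes the proof. ■

**Proof of Theorem 5.** For the lower bound, let $\gamma=\gamma_*+\delta$ with $\delta$ small. By (18), Proposition 11(b) applies. With probability at least $m^{-(\gamma_*+\delta)\vartheta-o(1)}$ we have $v^TEv<0$ for all $\sigma\le\min\{b,\sigma_\gamma\}$, and (3) then gives $e(\sigma)>e(0)$ at these widths. If $\gamma_*=2$, they exhaust $(0,b]$. Otherwise Lemma 13 covers the rest, outside a negligible event. The scheme then collapses by Lemma 6(a). Let $\delta\to0$.

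For the upper bound, fix $0<\gamma'<\gamma<\gamma_*$ and condition on regular inputs, with $\delta<\gamma'$. On $[\sigma_{\gamma'},\sigma_\gamma]$ we have $d\log^2m=o(\Lambda^2)$, because $\gamma<3-2a$. By (4), (5), (6) and (18), w.o.p.,
$$\|E\mathbf t\|_\infty\le\frac{\sqrt d\log m}{\Lambda}+\frac{Cd}{\Lambda^2}=o(1),\qquad|Ev|^2\le CN\log^2m.$$
A polynomially fine grid, as in Lemma 8, makes these estimates uniform on the interval.

Take $h=0$ in the definition of $\Delta$. For a flat loss this gives $\Delta(\sigma)=0$, so by (3) collapse implies $U(\sigma;v)<0$. For a curved loss it gives $\Delta(\sigma)\le CN\Lambda^{-2}\log^2m$, so collapse implies
$$U(\sigma;v)\le C\Lambda^{-1}\sqrt N\log^2m\le Cm^{(\gamma-\gamma_*)/2}\log^2m=o(1).$$
In either case, Proposition 11(a) bounds the probability of collapse by $m^{-(\gamma-\gamma')\vartheta+o(1)}$. Let $\gamma'\to0$ and $\gamma\to\gamma_*$. ■

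## Appendix A.

**Proof of Lemma 7.** For (a), apply Chernoff's inequality to the $O(m)$ dyadic cubes of side at least $m^{-1/n}/2$. Each ball meets $X$ in a set covered by boundedly many such cubes of volume $O(r^n+1/m)$.

For (b), fix $r$. Since $p\tau^2$ is Lipschitz and the boundary layer of the cube has volume $O(r)$,
$$\mathbb E\nu(r)=N(r)\big(1+O(r+1/m)\big).$$
Write $\nu(r)=\sum_j\nu_j$, where $\nu_j$ collects the pairs $\{i,j\}$ with $i<j$. Given $x_1,\dots,x_{j-1}$, the mean of $\nu_j$ is $\sum_{i<j}\psi(x_i)$ for a function $0\le\psi\le Cr^n$. These means add up to $\sum_i(m-i)\psi(x_i)$. By Hoeffding's inequality, this sum is within $CN(r)m^{-1/2}\log m$ of $\mathbb E\nu(r)$ w.o.p.

The remainder is a martingale, which we stop once the inputs seen so far violate (a). Its increments are bounded by $d_r=C(mr^n+\log^2m)$, and its conditional variances add up to at most $\Sigma=Cd_rN(r)$. Freedman's (1975) inequality bounds the probability of a deviation $u$ by $2\exp\{-u^2/(2\Sigma+2d_ru)\}$. The martingale is therefore at most $Cm^{-\delta/4}N(r)\log^2m$ in absolute value w.o.p. Since $r\le Cm^{-\delta/n}$, this proves (b) at a fixed $r$ with room to spare. Monotonicity and a geometric grid of ratio $1+1/m$ make it uniform.

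In (c), only $r>\sigma_{2-\delta}$ remains. The upper bound follows from (a). For $r\le b$, split $X$ into at most $Cr^{-n}$ sets of diameter at most $r$. By the Schwarz inequality, at least $cm^2r^n-m/2$ pairs have both inputs in the same set. This gives the lower bound. ■

**Proof of Lemma 12.** For (a) we use a shift argument (see Aurzada and Dereich, 2013). The Cameron–Martin formula and Hölder's inequality show that a shift of Cameron–Martin norm $h$ changes $\sqrt{-\log\Pr(A)}$ by at most $h/\sqrt2$, for every event $A$ of positive probability.

Suppose that $[\sigma',\sigma'']$ has length $T$. Add the drift $\beta u^{-1/2}du$ to $dW(u)$ on $[N(\sigma'),N(2\sigma'')]$, where $\beta>0$. This shift has norm at most $C\beta\sqrt{T+1}$. Its part on $[N(\sigma),N(2\sigma)]$ raises $\Gamma(\sigma)$ by at least $c\beta$, for every $\sigma\in[\sigma',\sigma'']$. Taking $\beta=|\ell|/c$ and using monotonicity in the level, we obtain
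$$\Big|\sqrt{-\log\Pr\{\Gamma\le\ell\text{ on }[\sigma',\sigma'']\}}-\sqrt{-\log\Pr\{\Gamma\le0\text{ on }[\sigma',\sigma'']\}}\Big|\le C|\ell|\sqrt{T+1}.$$
Together with (2), this proves (a).

For (b), there is $c_3>0$ such that each step is at most $-c_3$ with probability at least $c_3$. Require this of the first step. On each block $2^j<k\le2^{j+1}$, require that $S_k-S_{2^j}$ is at most $\frac12c_32^{j/2}$ throughout and at most $-c_32^{j/2}$ at the end. If necessary, append extra steps to complete the last block.

These events are independent, and their probabilities are bounded below by a constant. For large $j$ this follows from the invariance principle for bounded independent steps. For bounded $j$ it follows by requiring every step in the block to be at most $-c_3$. On their intersection, induction gives $S_{2^j}\le-c_32^{j/2}$, and hence $S_k\le-c_3\sqrt k/3$ for all $k\le k_0$. There are at most $2+\log_2k_0$ events, which proves (b). ■
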